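# The Exact Order of Regret for Service-Oriented Bandit Learning Under Monotone Congestion

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cloud assigns one of $S$ transmission settings to each of $M$ identical devices, and the resulting profile puts it in one of $G$ hidden congestion levels. Atan, Andreopoulos, Tekin and van der Schaar bounded the regret of this problem in proportion to the number $\binom{M+S-1}{S-1}$ of profiles. We determine how far this factor can be reduced when heavier settings never lower congestion and congestion never improves recognition. The answer is**
$$V=\binom{M+S-1}{S-1}\min\Big\{1,\frac G\sigma\Big\},\qquad \sigma^2=\frac{M(S-1)(M+S)}{12}.$$
**We assume one contention level, independent and individually observed recognition results, and $M\ge3$, $S\ge4$, $G\ge3$. The minimax regret over $k\ge400MS^2V$ transactions is then $\Theta(\sqrt{Vk/M})$. If all nonzero suboptimality gaps are at least $\Delta$, where $\sqrt{V/(Mk)}\le\Delta\le1/(20MS)$, it is $\Theta\big(\frac V{M\Delta}\ln(2+Mk\Delta^2/V)\big)$. All implied constants are absolute. The lower bound holds even if the recognition rates at every congestion level are known. The matching algorithm knows neither these rates, nor the congestion map, nor $\Delta$.**

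***Index Terms*—multi-armed bandits, regret lower bounds, scheduling congestion, monotonicity, Young's lattice**

## I. Introduction

When several mobile devices send video to one server for face recognition, their choices interact. A device that sends more frames is easier to recognize, but it leaves less processing time for the others. The server has to learn which combination of settings works best.

Atan *et al.* [1] formulated this as a bandit problem, which they call the *service-oriented model*. Since the devices are interchangeable, they group the $S^M$ joint actions into a set $\mathcal H$ of $\binom{M+S-1}{S-1}$ profiles and explore each profile separately. For one wireless contention level, their Theorem 2 bounds the regret by $O(M|\mathcal H|\Delta^{-2}\ln k)$, where $\Delta$ is the minimum suboptimality gap.

Their simulated system has more structure than this bound uses. It has few congestion levels, congestion rises with the volume of frames, and a congested cloud uses a coarser matching procedure. Each observation therefore says something about many other profiles, and one might expect most of the binomial factor to disappear. We show that these monotonicity properties reduce it by a factor of order $\max\{1,\sigma/G\}$, and by no more.

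### A. Related Work

Treating the profiles as unrelated arms, an optimal policy such as MOSS [2], [13] has regret $O(\sqrt{|\mathcal H|k/M}+|\mathcal H|)$. The theory of structured bandits [7], [11] expresses the best asymptotic coefficient of $\ln k$ through an optimization problem. It does not evaluate that coefficient for the present model, or give its minimax regret at finite horizons.

The closest earlier results concern rewards with finitely many monotone jumps on a *one-dimensional* action set. Following Cesa-Bianchi *et al.* [5], Bacchiocchi *et al.* [4] obtain regret $\widetilde O(\sqrt{Gk})$ for $G$ pieces, tight up to logarithms when $G\le k^{1/3}$. Their reward is a known linear function times one unknown step function. Here the actions are partially ordered in arbitrarily many dimensions, and the reward combines $S$ unknown step functions. Other related models use monotonicity in a context [6] or a separate capacity for each arm [17].

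Several of our tools are borrowed. Cutting a poset into two-dimensional grids follows the treatment of hypergrids by Falgas-Ravry, Räty and Tomon [10]. Our poset is Young's lattice in a box, whose width is a central Gaussian binomial coefficient by Stanley's theorem [16]. We estimate that width with edge weights from the $\mathfrak{sl}_2$ approach of Proctor [15]. The algorithm uses phased elimination [3], a reference arm in each phase [12], a knockout tournament [9], and confidence levels of the kind used by MOSS [2].

### B. Paper Contribution

- We construct monotone systems in which any algorithm with small regret must test order $V$ profiles individually (Theorem 1).
- We give an algorithm whose regret matches this lower bound up to an absolute constant, in the ranges stated in the abstract (Theorem 2 and Corollary 1).

The upper bound meets two obstacles. First, the reward of a profile is not monotone, and comparable profiles may have no setting in common. We split the reward into at most five parts, each monotone on a two-dimensional grid. Second, a union bound over profiles would lose much of the improvement. For $M=S$ and fixed $G$, it would cost $\ln|\mathcal H|=\Theta(M)$, while $|\mathcal H|/V$ is only $\Theta(M^{3/2})$. We therefore control the estimation error of each profile separately.

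**Table I.** Leading regret terms for one contention level and large $k$.

| | Actions | With gap $\Delta$ | Without a gap |
|---|---|---|---|
| [1] | Unrelated profiles | $O(M\lvert\mathcal H\rvert\ln k/\Delta^2)$ | – |
| [2], [13] | Unrelated profiles | $O(\lvert\mathcal H\rvert\ln k/(M\Delta))$ | $O(\sqrt{\lvert\mathcal H\rvert k/M})$ |
| [4] | Interval with $G$ pieces | – | $\widetilde O(\sqrt{Gk})$ |
| Corollary 1 | Ordered profiles | $\Theta(V\ln k/(M\Delta))$ | $\Theta(\sqrt{Vk/M})$ |

Section II gives the model, Sections III and IV give the two bounds, and Section V concludes. The lemmas are proved in the appendices.

## II. System Description and System Model

Throughout, $M\ge3$, $S\ge4$ and $G\ge3$. The letter $C$ denotes absolute constants that may change between occurrences. We write $x_+=\max\{x,0\}$ and $\|Y\|_2=(E Y^2)^{1/2}$.

### A. Profiles and Congestion

The settings are $0,\dots,S-1$, from lightest to heaviest. A *profile* $h\in\mathcal H$ is a multiset of $M$ settings, listed as $h_1\le\dots\le h_M$. We write $h\preceq h'$ if $h_i\le h_i'$ for all $i$. Equivalently, for every $a$, the number of devices with setting at least $a$ is no larger in $h$ than in $h'$.

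The *rank* of $h$ is $|h|=\sum_ih_i$, which lies between $0$ and $Q=M(S-1)$. The rank of a uniformly random profile is the Mann–Whitney statistic, with mean $Q/2$ and variance $\sigma^2$ [14]. In particular $1/2\le\sigma\le Q/2<|\mathcal H|$, so
$$V=|\mathcal H|\min\{1,G/\sigma\}\ge1.$$

**Definition 1 (Monotone System).** A system consists of a congestion map $g:\mathcal H\to\{0,\dots,G-1\}$ and recognition rates $\mu(\ell,a)\in[0,1]$ for each level $\ell$ and setting $a$. It is *monotone* if

1. $h\preceq h'$ implies $g(h)\le g(h')$, and
2. $\mu(\ell,a)$ is nonincreasing in $\ell$ for every $a$. ■

### B. Transactions and Regret

At each transaction, the cloud plays a profile $h$ by assigning its settings to the devices. A device with setting $a$ is recognized with probability $\mu(g(h),a)$, independently of the other devices and of the past. The cloud observes the $M$ results, but not $g(h)$. The expected recognition rate and the gap of $h$ are
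$$\eta(h)=\frac1M\sum_{i=1}^M\mu(g(h),h_i),\qquad \gamma(h)=\max_{h'}\eta(h')-\eta(h).$$

**Definition 2 (Regret).** An algorithm that plays $h(1),\dots,h(k)$ has regret $R(k)=E\sum_{l=1}^k\gamma(h(l))$. For $0\le\Delta\le1$, let $\mathcal I_\Delta$ be the class of monotone systems whose gaps all lie in $\{0\}\cup[\Delta,1]$. Several profiles may be optimal. The minimax regret $R^*(k,\Delta)$ is the infimum of $\sup_{\mathcal I_\Delta}R(k)$ over all algorithms, randomized or not. ■

## III. Lower Bound for Service-Oriented Learning

### A. Proposed Construction

Suppose that congestion rises by one level at each of several consecutive ranks. Any single profile of those ranks can then be moved down one level without violating monotonicity, and only playing that profile reveals the change. We place the levels where profiles are most numerous.

**Lemma 1 (Crowded Ranks).** There are integers $r\ge0$ and $1\le J\le G-2$, with $r+J\le Q$, such that $\mathcal K=\{h:r<|h|\le r+J\}$ has at least $V/76$ elements.

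*Proof:* See Appendix A. ■

Fix $0<\Delta\le1/(20MS)$. Let $\beta_0=0$, let $\beta_\ell=2\ell+1$ for $1\le\ell\le J$, and let $\beta_\ell=2Q+1$ for $\ell>J$. Define
$$g_0(h)=\min\{(|h|-r)_+,J+1\},\qquad \mu(\ell,a)=\tfrac12+2\Delta(Ma-r)-\beta_\ell\Delta. \tag{1}$$
For $h\in\mathcal K$, let $g_h$ agree with $g_0$ except that $g_h(h)=g_0(h)-1$.

### B. Analysis

The next lemma is a standard change-of-measure argument.

**Lemma 2 (Cost of Individual Tests).** Consider a base system and a set of $\kappa$ profiles that have gap at least $\Delta$ in it. Suppose each such profile $h$ has an alternative system in which:

1. every other profile has unchanged outcome distribution and gap at least $\Delta$;
2. the recognition probabilities at $h$ change by at most $3\Delta$ and lie in $[1/4,3/4]$.

Then every algorithm has, in one of these $\kappa+1$ systems,
$$R(k)\ge\frac{\kappa}{96M\Delta}\ln\Big(1+\frac{6Mk\Delta^2}{\kappa}\Big).$$

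*Proof:* See Appendix A. ■

**Theorem 1.** *Let $0<\Delta\le1/(20MS)$ and $k\ge1$. For every algorithm, even one that is given $\mu$, there is a system in $\mathcal I_\Delta$ with*
$$R(k)\ge\frac{V}{7296\,M\Delta}\ln\Big(1+\frac{Mk\Delta^2}{V}\Big).$$

*Proof:* The rates in (1) are nonincreasing in $\ell$. They differ from $1/2$ by at most $(4Q+1)\Delta\le1/4$. The map $g_0$ is monotone. So is each $g_h$, because a profile strictly below $h$ has smaller rank and hence level at most $g_0(h)-1$.

A profile $z$ at level $\ell$ has $\eta(z)=\frac12+2\Delta(|z|-r)-\beta_\ell\Delta$. Under $g_0$ this equals $1/2$ at rank $r$, equals $1/2-\Delta$ on $\mathcal K$, and is at most $1/2-\Delta$ elsewhere. Under $g_h$, the rates at $h$ rise by $2\Delta$ or $3\Delta$, so $\eta(h)\ge1/2+\Delta$, and nothing else changes.

All these systems therefore lie in $\mathcal I_\Delta$, and Lemma 2 applies with $\kappa=|\mathcal K|$. Its bound is increasing in $\kappa$, so Lemma 1 gives the result. ■

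## IV. Centralized Bandit Learning With Monotone Congestion

### A. Proposed Algorithm

**Definition 3 (Sheets and Tiles).** A *sheet* in a poset is a subset $X$ together with an injection into a grid $\{1,\dots,p\}\times\{1,\dots,q\}$, such that $z\preceq z'$ whenever the image of $z$ is coordinatewise at most that of $z'$. Its *cost* is $p+q$. A *tile* is a sheet $X\subseteq\mathcal H$ together with a multiset of settings, its *core*, that is contained in every profile of $X$. ■

For a tile $X$ with core $c$, put
$$F_X(z)=\frac1M\sum_{a\in c}\mu(g(z),a),\qquad z\in X,$$
where the sum counts multiplicities. In a monotone system, $F_X$ is nonincreasing on $X$ and depends on $z$ only through $g(z)$.

**Lemma 3 (Tiling).** There is a family of tiles, depending only on $M$ and $S$, with total cost at most $C|\mathcal H|/\sigma$, such that every profile lies in at most five tiles and is the multiset sum of their cores.

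*Proof:* See Appendix B. ■

Fix such a family, so that $\eta(z)=\sum_{X\ni z}F_X(z)$.

An *$(\varepsilon,\lambda)$-probe* of $F_X(z)$ plays $z$ in $\lceil\lambda/(M\varepsilon^2)\rceil$ fresh transactions. It counts the successes of a set of devices that form the core, and divides by $M$ times the number of transactions. A probe of $\eta(z)$ does the same with all devices. The *excess* of a probe is $\xi=(|\text{estimation error}|-\varepsilon)_+$. For $\lambda\ge1$ and $v\ge0$, Hoeffding's inequality gives
$$\Pr\{\xi>v\}\le2e^{-2\lambda(1+v/\varepsilon)^2}\le2e^{-2\lambda}e^{-4v/\varepsilon}.$$
Consequently,
$$\Pr\{\xi>0\}\le2e^{-2\lambda},\qquad \|\xi\|_2\le\tfrac12\varepsilon e^{-\lambda}. \tag{2}$$

Algorithm 1 estimates $F_X$ on any subset of a tile, and plays only profiles of that subset.

> **Algorithm 1: Estimation on a Tile**
>
> *Input:* a tile $X$ in a $p\times q$ grid; a set $U\subseteq X$ of unresolved profiles; $\varepsilon$; $\lambda$.
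>
> *For* $j=\lfloor\log_2(p+q)\rfloor,\dots,1$, with $s=2^j$ and $t=s^2$:
>
> 1. Assign grid point $(x,y)$ to cell $(\lceil x/s\rceil,\lceil y/s\rceil)$ and to diagonal $\lceil x/s\rceil-\lceil y/s\rceil$. On each diagonal, list the unresolved profiles as $z_1,z_2,\dots$ in increasing order of cell.
> 2. Draw a uniform residue modulo $t$. For each index $i$ with this residue, obtain $\hat F(z_i)$ from an $(\varepsilon,\lambda+j)$-probe.
> 3. For each $z_i$, let $z^-$ be the last profile in its list probed in Step 2 with index at most $i-t$, and $z^+$ the first with index at least $i+t$. If both exist and $\hat F(z^-)-\hat F(z^+)\le2\varepsilon$, resolve $z_i$ with $\tilde F_X(z_i)=\hat F(z^-)$.
>
> *Stage $j=0$:* resolve each remaining profile with its own $(\varepsilon,\lambda)$-probe.

An *$(\varepsilon,\lambda)$-tournament* on a set $B$ of profiles first pads $B$ to a power of two by entering some profiles twice, and fixes a knockout bracket. In round $r=0,1,\dots$, both entries of each match receive a $(0.9^r\varepsilon,\lambda)$-probe of $\eta$. If the estimates differ by more than $2\cdot0.9^r\varepsilon$, the larger wins. Otherwise a fair coin decides.

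> **Algorithm 2: Monotone Service-Oriented Learning**
>
> *Input:* $M,S,G,k$. Set $K=\lceil V\rceil$, $\theta=\sqrt{V/(Mk)}$ and $A_0=\mathcal H$. Let $I\ge0$ be the least integer with $2^{-I}\le\theta$.
>
> *For phases* $i=0,\dots,I$, with $\varepsilon_i=2^{-i}$ and $\lambda_i=2+\ln(1+\varepsilon_i^2/\theta^2)$:
>
> 1. Run Algorithm 1 on $A_i\cap X$ for every tile $X$, with parameters $\varepsilon_i,\lambda_i$. Set $\tilde\eta(z)=\sum_{X\ni z}\tilde F_X(z)$ for $z\in A_i$.
> 2. Let $B_i$ consist of the $K$ profiles of $A_i$ with largest $\tilde\eta$, or all of $A_i$ if it has fewer.
> 3. Let $\hat h_i$ win an $(\varepsilon_i,\lambda_i)$-tournament on $B_i$. Obtain $Z_i$ from an $(\varepsilon_i,\lambda_i)$-probe of $\eta(\hat h_i)$.
> 4. Set $A_{i+1}=\{\hat h_i\}\cup\{z\in A_i:\tilde\eta(z)\ge Z_i-17\varepsilon_i\}$.
>
> Play $\hat h_I$ thereafter. Stop as soon as $k$ transactions have been used.

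### B. Analysis

In this subsection the system is monotone, $\lambda\ge2$, and $T=\lceil\lambda/(M\varepsilon^2)\rceil$. The first lemma shows that the cost and the errors of Step 1 are those of a problem with $O(V)$ arms.

**Lemma 4 (Estimation).** Run Step 1 on a fixed set $A$, and let $\zeta(z)=(|\tilde\eta(z)-\eta(z)|-15\varepsilon)_+$. There are numbers $w(z)\in[0,10]$ with $\sum_{z\in A}w(z)\le CV$ such that each $z\in A$ is played at most $Tw(z)$ times in expectation, and
$$E\,\zeta(z)^2\le5\varepsilon^2e^{-2\lambda}w(z).$$

*Proof:* See Appendix A. ■

**Lemma 5 (Tournament).** The tournament on a fixed set $B$, followed by an $(\varepsilon,\lambda)$-probe of its winner $\hat h$, has expected regret at most $CT\sum_{z\in B}\gamma(z)$. Moreover, $\eta(\hat h)\ge\max_B\eta-40\varepsilon-Y'$ for a random variable $Y'\ge0$ with $\|Y'\|_2\le10\varepsilon e^{-\lambda}$.

*Proof:* See Appendix A. ■

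For the analysis, let every phase run to completion and then play $\hat h_I$ a further $k$ times. This can only increase the regret. Let $T_i=\lceil\lambda_i/(M\varepsilon_i^2)\rceil$ and $d_i=\min_{A_i}\gamma$. Let $K\Gamma_i$ be the sum of the $K$ largest gaps in $A_i$, or of all of them if $|A_i|<K$.

**Lemma 6 (One Phase).** The expected regret of phase $i$ is at most $CVT_i\,E\Gamma_i$. There are nonnegative random variables $Y_i$ and $\zeta_i(z)$, with $\|Y_i\|_2\le C\varepsilon_ie^{-\lambda_i}$ and $\sum_{z\in A_i}\zeta_i(z)^2\le KY_i^2$, such that
$$\gamma(\hat h_i)\le d_i+70\varepsilon_i+Y_i, \tag{3}$$
$$d_{i+1}\le d_i+71Y_i, \tag{4}$$
$$\gamma(z)\le d_i+103\varepsilon_i+2Y_i+\zeta_i(z)\quad\text{for all }z\in A_{i+1}. \tag{5}$$

*Proof:* See Appendix A. ■

**Theorem 2.** *Let $k\ge1$, $0\le\Delta\le1$ and $D=\max\{\Delta,\sqrt{V/(Mk)}\}$. In every system of $\mathcal I_\Delta$, Algorithm 2 has regret*
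$$R(k)\le CV+\frac{CV}{MD}\ln\Big(2+\frac{MkD^2}{V}\Big).$$

*Proof:* If $\theta\ge1$, then $R(k)\le k\le V$. Assume $\theta<1$, so that $\theta/2<\varepsilon_I\le\theta$. Since $e^{-\lambda_i}\le\theta^2/\varepsilon_i^2$ and $d_0=0$, Lemma 6 gives
$$\sum_{i\le I}\|Y_i\|_2\le C\theta,\qquad \max_{i\le I}\|d_i\|_2\le C\theta. \tag{6}$$

By (3) and (6), $\|\gamma(\hat h_I)\|_2\le C\theta$. If $\Delta>0$, every gap satisfies $\gamma\le\gamma^2/\Delta$. Hence $E\gamma(\hat h_I)\le C\theta^2/D$ in all cases, and the final $k$ plays cost at most $CV/(MD)$.

We next bound $E\Gamma_i$ in two ways. By (5) and Cauchy–Schwarz, $\Gamma_{i+1}\le d_i+103\varepsilon_i+3Y_i$. Together with (6) and $\Gamma_0\le1$, this gives
$$E\Gamma_i\le C\varepsilon_i\qquad(0\le i\le I). \tag{7}$$
Now suppose $\varepsilon_i\le D/412$. Then $D=\Delta$, $i\ge1$ and $103\varepsilon_{i-1}\le\Delta/2$. By (5), every $z\in A_i$ satisfies $\gamma(z)\le2(d_{i-1}+2Y_{i-1}+\zeta_{i-1}(z))$. Using $\gamma\le\gamma^2/\Delta$ again,
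$$E\Gamma_i\le\frac C\Delta E\big[d_{i-1}^2+Y_{i-1}^2\big]\le\frac{C\theta^2}{D}. \tag{8}$$

As $T_i\le1+\lambda_i/(M\varepsilon_i^2)$, the total regret of the phases is at most
$$CV\sum_{i\le I}\varepsilon_i+\frac{CV}M\sum_{i\le I:\,\varepsilon_i>D/412}\frac{\lambda_i}{\varepsilon_i}+\frac{CV}{MD}\sum_{i\le I}\frac{\lambda_i\theta^2}{\varepsilon_i^2}.$$
The first and third sums are bounded by absolute constants. The second is at most $CD^{-1}\ln(2+D^2/\theta^2)$, because $\lambda_i\le2+\ln(1+D^2/\theta^2)+\ln(1+\varepsilon_i^2/D^2)$. ■

**Corollary 1.** *Let $M\ge3$, $S\ge4$, $G\ge3$, $k\ge400MS^2V$ and $0\le\Delta\le1/(20MS)$. With $D$ as in Theorem 2 and absolute implied constants,*
$$R^*(k,\Delta)=\Theta\Big(\frac V{MD}\ln\Big(2+\frac{MkD^2}V\Big)\Big).$$
*In particular, $R^*(k,0)=\Theta(\sqrt{Vk/M})$. If $\Delta>0$ and $k\ge(V/(M\Delta^2))^2$, then $R^*(k,\Delta)=\Theta(V\ln k/(M\Delta))$.*

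*Proof:* The assumptions give $D\le1/(20MS)$, so the term $CV$ in Theorem 2 is absorbed. For the lower bound, apply Theorem 1 with $D$ in place of $\Delta$, noting that $\mathcal I_D\subseteq\mathcal I_\Delta$ and $MkD^2/V\ge1$. In the last case, $D=\Delta$ and $\sqrt k\le Mk\Delta^2/V\le k$. ■

### C. Discussion

For fixed $S$ and $G\le M$, Corollary 1 replaces the $\Theta(M^{S-1})$ profiles of [1] by $\Theta(GM^{S-2})$. For $M=S$, the factor $V$ is exponential in $M$ even with three congestion levels. Once $G\ge\sigma$, the binomial factor cannot be improved by more than a constant.

Neither condition of Definition 1 helps alone when $G\ge4$. Give every device rate $1/2$ at the lightest profile and $1/2-\Delta$ elsewhere, where $\Delta\le1/4$. For each other profile $h$, let the alternative raise the rates at $h$ to $1/2+\Delta$. Lemma 2 applies with $\kappa=|\mathcal H|-1$. These systems satisfy the second condition if the levels are ordered by rate. They satisfy the first condition if, instead, the levels are the lightest profile, the other profiles $z\not\succeq h$, the profile $h$, and the profiles strictly above $h$.

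With a set $\mathcal T$ of contention levels, one copy of Algorithm 2 per level gives at most $|\mathcal T|$ times the bound of Theorem 2. We do not claim that this factor is optimal. Algorithm 2 stores all profiles, as the algorithm of [1] does. It also uses the individual recognition results, whereas [1] uses only their sum. Theorem 1 holds for both kinds of feedback.

## V. Conclusions

Under the assumptions of Corollary 1, service-oriented learning with monotone congestion is as hard as learning among $V=|\mathcal H|\min\{1,G/\sigma\}$ unrelated profiles. Monotonicity thus saves only a polynomial factor in $M$ and $S$, and larger worst-case savings require more knowledge of how congestion arises. We have not determined the minimax regret for shorter horizons, for larger gaps, for $G=2$, $M\le2$ or $S\le3$, or when only the sum of the results is observed.

## Appendix A

**Lemma 1.**

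*Proof:* By Chebyshev's inequality, at least $3|\mathcal H|/4$ profiles have rank within $2\sigma$ of $Q/2$. Discarding the single profile of rank zero leaves at least $|\mathcal H|/4$ profiles in at most $4\sigma+1\le6\sigma$ consecutive ranks. Since $G-2\ge G/3$, these ranks split into at most $1+18\sigma/G\le19\max\{1,\sigma/G\}$ blocks of at most $G-2$ consecutive ranks. Take the block with the most profiles. ■

**Lemma 2.**

*Proof:* Let $R$ be the largest of the $\kappa+1$ regrets, and let $N_h$ count the plays of $h$. In the base system, one of the $\kappa$ profiles has $EN_h\le R/(\kappa\Delta)$. Fix this $h$.

The divergence between Bernoulli distributions with means $x$ and $y$ is at most $(x-y)^2/(y(1-y))$. One play of $h$ thus has divergence at most $48M\Delta^2$ from the base system to the alternative. By the chain rule [13, Lemma 15.1], the laws $P$ and $P'$ of the two histories satisfy $\mathrm{KL}(P,P')\le v$, where $v=48M\Delta R/\kappa$.

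The Bretagnolle–Huber inequality [13, Theorem 14.2] states that $P(\mathcal E)+P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $\mathcal E$. With $\mathcal E=\{N_h>k/2\}$ we obtain
$$2R\ge\frac{k\Delta}2\big(P(\mathcal E)+P'(\mathcal E^c)\big)\ge\frac{k\Delta}4e^{-v}.$$
Thus $ve^v\ge6Mk\Delta^2/\kappa$, and the claim follows from $e^{2v}\ge1+ve^v$. ■

**Lemma 4.**

*Proof:* Consider one tile $X$, and let $U_j$ be the unresolved set at the start of stage $j$. A cell holds at most $t$ profiles, and profiles in different cells of a diagonal are ordered as their cells are. Hence, in each list,
$$i'\ge i+t\ \Longrightarrow\ z_i\preceq z_{i'}. \tag{9}$$

*Unresolved profiles.* Let $j\ge1$. The indices of $z^-$ and $z^+$, when they exist, lie in the window $(i-2t,i+2t)$. So $z_i$ stays unresolved only if one of the following holds:

- (a) it is among the first $2t$ or last $2t$ entries of its list;
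- (b) $g$ is not constant on the window;
- (c) one of its two probes has positive excess.

For a level $\ell\le G-2$, let $i_\ell$ be the last index with $g\le\ell$, if there is one. All later indices have $g>\ell$. By (9), all indices up to $i_\ell-t$ have $g\le\ell$. A window containing both kinds therefore has $i_\ell-3t<i<i_\ell+2t$. It follows that (a) and (b) account for at most $4t+5(G-1)t\le5Gt$ profiles per diagonal.

There are at most $(p+q)/s+1\le2(p+q)/s$ diagonals. By (2), event (c) has conditional probability at most $4e^{-4}<1/4$. Therefore
$$E|U_{j-1}|\le10G(p+q)2^j+\tfrac14E|U_j|.$$
At the first stage, $|U_j|\le pq\le(p+q)2^j$. By induction, $E|U_j|\le40G(p+q)2^j$ at every stage. Define
$$w_X(z)=\sum_j(j+1)4^{-j}\Pr\{z\in U_j\}.$$
Then $w_X(z)\le2$ and $\sum_zw_X(z)\le160G(p+q)$.

*Number of plays.* At stage $j$, an unresolved profile is probed with probability $4^{-j}$, and the probe takes at most $(j+1)T$ transactions. So $z$ is played at most $Tw_X(z)$ times in expectation.

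*Error.* Suppose $z$ is resolved at stage $j\ge1$ by probes with excesses $\xi^-$ and $\xi^+$. By (9), $F_X(z^+)\le F_X(z)\le F_X(z^-)$. The test in Step 3 then gives
$$|\tilde F_X(z)-F_X(z)|\le3\varepsilon+\xi^-+\xi^+.$$
At stage $0$ the same holds with a single excess. The probes are fresh, so (2) applies conditionally on $U_j$ and the residue. Summing over the stages,
$$E\big(|\tilde F_X(z)-F_X(z)|-3\varepsilon\big)_+^2\le\sum_j\Pr\{z\in U_j\}\,\varepsilon^2e^{-2(\lambda+j)}\le\varepsilon^2e^{-2\lambda}w_X(z).$$

Finally, put $w(z)=\sum_{X\ni z}w_X(z)\le10$. Cauchy–Schwarz over the at most five tiles gives the bound on $E\zeta(z)^2$. By Lemma 3, $\sum_zw(z)\le\min\{10|\mathcal H|,CG|\mathcal H|/\sigma\}\le CV$. ■

**Lemma 5.**

*Proof:* The worse entry of a match can win without a coin toss only if one of the two excesses is positive. By (2), it wins with probability at most $1/2+4e^{-4}<2/3$. The expected gap of the winner is thus at most $2/3$ of the sum of the two gaps.

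The entries of round $r$ therefore have expected total gap at most $2(2/3)^r\sum_B\gamma$. Each is played at most $2T/0.81^r$ times in that round. Since $2/3<0.81$, the rounds cost at most $CT\sum_B\gamma$. The final probe costs at most $T\sum_B\gamma$.

In round $r$, the winner's mean falls short of the larger of the two means by at most $4\cdot0.9^r\varepsilon$ plus the two excesses. Add these losses along the path in the bracket from a best entry to the final, and let $Y'$ be the sum of the excesses on this path. The other terms total at most $40\varepsilon$, and (2) gives $\|Y'\|_2\le\sum_r0.9^r\varepsilon e^{-\lambda}\le10\varepsilon e^{-\lambda}$. ■

**Lemma 6.**

*Proof:* Condition on the history before phase $i$, and drop the index $i$. Every gap in $A$ outside the $K$ largest is at most $\Gamma$. By Lemma 4, Step 1 costs at most
$$T\sum_zw(z)\gamma(z)\le T(10K\Gamma+CV\Gamma)\le CVT\Gamma.$$
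By Lemma 5, Step 3 costs at most $CTK\Gamma$. This proves the regret bound.

Let $z^*$ be a best profile of $A$, let $\xi$ be the excess of the probe $Z$, and set
$$\bar\zeta=\Big(\frac1K\sum_{z\in A}\zeta(z)^2\Big)^{1/2},\qquad Y=\zeta(z^*)+\bar\zeta+Y'+\xi.$$
Then $\sum_z\zeta(z)^2\le KY^2$. Lemmas 4 and 5, with (2), give $\|Y\|_2\le C\varepsilon e^{-\lambda}$.

If $z^*\notin B$, then $|B|=K$, so some $z\in B$ has $\zeta(z)\le\bar\zeta$. This $z$ also has $\tilde\eta(z)\ge\tilde\eta(z^*)$. Whether or not $z^*\in B$, we conclude that
$$\max_B\eta\ge\eta(z^*)-30\varepsilon-\zeta(z^*)-\bar\zeta.$$
Lemma 5 now gives (3).

If $z^*$ survives Step 4, then (4) is immediate. Otherwise,
$$\eta(z^*)-15\varepsilon-\zeta(z^*)\le\tilde\eta(z^*)<Z-17\varepsilon\le\eta(z^*)-16\varepsilon+\xi,$$
so $Y>\varepsilon$. Since $\hat h$ survives, (3) implies (4).

Every survivor $z\ne\hat h$ satisfies
$$\eta(z)\ge Z-32\varepsilon-\zeta(z)\ge\eta(\hat h)-33\varepsilon-\xi-\zeta(z).$$
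Together with (3), this gives (5) for all survivors. ■

## Appendix B

Let $L(u,b)$ be the set of integer vectors $0\le x_1\le\dots\le x_u\le b$, ordered coordinatewise. It has $\binom{u+b}u$ elements, and $\mathcal H=L(M,S-1)$. Conjugation of partitions shows that $L(u,b)\cong L(b,u)$.

For $u\ge1$, put $\rho(u,b)=1/(b\sqrt u)$ if $b\ge1$, and $\rho(u,0)=1$. If $1\le m\le n$, then $\rho(m,n)\le\rho(n,m)$. In Lemmas 8 and 9 it therefore suffices to treat $L(m,n)$ with $m\le n$, apart from the cases handled separately. The rank variance $\sigma^2=mn(m+n+1)/12$ of this lattice satisfies
$$2\rho(m,n)\le1/\sigma\le\sqrt{12}\,\rho(m,n). \tag{10}$$

A *lower $u$-fibre* of $L(m,n)$ is obtained by fixing $x_{u+1},\dots,x_m$, and is a copy of $L(u,x_{u+1})$. An *upper $u$-fibre* is obtained by fixing $x_1,\dots,x_{m-u}$, and is a copy of $L(u,n-x_{m-u})$.

**Lemma 7 (Typical Fibres).** Let $\nu\in\{1,2\}$ and $\max\{\nu,m/4\}\le u<m\le n$. Let $L(u,b)$ be the lower, or the upper, $u$-fibre through a uniform point of $L(m,n)$. Then $E\rho(u,b)^\nu\le C\rho(m,n)^\nu$.

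*Proof:* The reflection $x_i\mapsto n-x_{m+1-i}$ exchanges the two cases, so take $b=x_{u+1}$. Each value $b$ occurs $|L(u,b)|\,|L(m-u-1,n-b)|$ times. We have
$$\frac{|L(u,b)|}{(b+1)\cdots(b+\nu)}=\frac{|L(u-\nu,b+\nu)|}{u\cdots(u-\nu+1)}.$$
Counting $L(m-\nu,n+\nu)$ according to its coordinate $u-\nu+1$ gives
$$\sum_b|L(u-\nu,b+\nu)|\,|L(m-u-1,n-b)|\le|L(m-\nu,n+\nu)|\le(m/n)^\nu|L(m,n)|.$$
Hence $E[1/((b+1)\cdots(b+\nu))]\le(8/n)^\nu$. For $b\ge1$ we have $b^{-\nu}\le6/((b+1)\cdots(b+\nu))$, so these values contribute at most $C(n\sqrt m)^{-\nu}$. Finally,
$$\Pr\{b=0\}\le\Big(\frac m{m+n}\Big)^{u+1}\le2\Big(\frac mn\Big)^\nu2^{-m/4}\le C(n\sqrt m)^{-\nu}.\quad■$$

Estimates for central Gaussian coefficients are classical. We include a proof of the next lemma because we need it uniformly in both parameters.

**Lemma 8 (Width).** There is an absolute constant $C_0$ such that, for $u\ge1$ and $b\ge0$, every antichain in $L(u,b)$ has at most $C_0|L(u,b)|\rho(u,b)$ elements.

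*Proof:* We use induction on $u+b$. The case $b=0$ is trivial. Consider $L=L(m,n)$ with $1\le m\le n$, and let $m_0$ be a large absolute constant. If $m<m_0$, fixing all coordinates but the last splits $L$ into $|L|m/(m+n)\le m_0^{3/2}|L|\rho(m,n)$ chains. Now assume $m\ge m_0$.

Put $N=m+n$, and represent $x$ by particles at the distinct sites $y_i=x_i+i\in\{1,\dots,N\}$. An upward edge of the Hasse diagram moves a particle from a site $y$ to the vacant site $y+1$. Give this edge weight $\omega(y)=y(N-y)$. Let $O(x)$ and $O^-(x)$ be the total weights of the upward edges leaving and entering $x$. The terms of adjacent particles cancel, and $\omega(0)=\omega(N)=0$, so
$$O(x)-O^-(x)=\sum_i\big(\omega(y_i)-\omega(y_i-1)\big)=mn-2|x|.$$
Let $A$ be an antichain and $A^\downarrow$ its downward closure. Every upward edge from $A$ leaves $A^\downarrow$, and no upward edge enters $A^\downarrow$ from outside. Thus
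$$\sum_{x\in A}O(x)\le\sum_{x\in A^\downarrow}(mn-2|x|)\le|L|\,E(mn-2|x|)_+\le|L|\sigma. \tag{11}$$
For uniform $x$ we also have
$$EO=\frac{mn}{N(N-1)}\sum_{y=1}^{N-1}\omega(y)=2\sigma^2.$$

Let $u=\lfloor m/2\rfloor$. Let $O_1$ be the contribution to $O$ of particles $1,\dots,u-1$, and $O_2$ that of particles $u+1,\dots,m$. Relocating one particle to any vacant site adds or removes at most four terms of $O_j$, each at most $N^2/4$. Exposing the occupied sites in random order therefore gives a martingale with $m$ increments bounded by $N^2$, so $\operatorname{Var}O_j\le mN^4$. By Chebyshev's inequality, each event
$$\mathcal E_j=\{O_j<EO_j-m^{3/4}N^2\},\qquad j=1,2,$$
has probability at most $m^{-1/2}$.

Outside these events, $O\ge2\sigma^2-N^2/4-2m^{3/4}N^2$. This is at least $\sigma^2$ when $m_0$ is large, since $\sigma^2\ge mN^2/24$. By (11), at most $|L|/\sigma$ points of $A$ lie outside $\mathcal E_1\cup\mathcal E_2$.

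The set $\mathcal E_1$ is a union of upper $(m-u)$-fibres, and $\mathcal E_2$ is a union of lower $u$-fibres. Apply the induction hypothesis in each fibre, followed by Cauchy–Schwarz and Lemma 7. Writing $\rho$ for its value on the fibre through a uniform point,
$$|A\cap\mathcal E_j|\le C_0|L|\,E[\rho\mathbf 1_{\mathcal E_j}]\le CC_0m^{-1/4}|L|\rho(m,n),$$
where $C$ does not depend on $C_0$ or $m_0$. Choose $m_0$ so that also $Cm_0^{-1/4}\le1/4$. By (10), $|A|\le(\sqrt{12}+C_0/2)|L|\rho(m,n)$. The induction closes with $C_0=\max\{7,m_0^{3/2}\}$. ■

**Lemma 9 (Partition Into Sheets).** For $u\ge2$ and $b\ge0$, the poset $L(u,b)$ can be partitioned into sheets of total cost at most $C|L(u,b)|\rho(u,b)$.

*Proof:* For $b=0$ there is one point. For $b=1$ there is a chain of $u+1$ points, which we place in lexicographic order in a square grid of side $\lceil\sqrt{u+1}\rceil$. It remains to treat $L(m,n)$ with $2\le m\le n$. If $m=2$, the whole lattice is one sheet of cost $2(n+1)$.

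If $m\ge3$, put $j=\lceil m/2\rceil$. The points with $x_j=b$ form a product $P_1\times P_2$, where $P_1=L(j-1,b)$ and $P_2=L(m-j,n-b)$. By Dilworth's theorem [8], each factor splits into as many chains as the size of its largest antichain. Products of these chains are sheets. By Lemma 8, their total cost is at most
$$C_0|P_1||P_2|\big(\rho(j-1,b)+\rho(m-j,n-b)\big).$$
Sum over $b$ and apply Lemma 7 with $\nu=1$, noting that $j-1$ and $m-j$ are both at least $\max\{1,m/4\}$. ■

**Lemma 3.**

*Proof:* Let $m=\min\{M,S-1\}\ge3$ and $n=\max\{M,S-1\}$, so that $\mathcal H\cong L(m,n)$.

Suppose first that $m\ge5$, and put $j=\lceil m/2\rceil$. We divide each profile into two parts.

- If $M\le S-1$, the coordinates are $x_i=h_i$. The first part consists of the $j$ lightest settings of the profile.
- If $M>S-1$, the coordinate $x_i$ is the number of devices with setting at least $S-i$. Setting $S-i$ is used $x_i-x_{i-1}$ times, where $x_0=0$ and $x_S=M$. The first part consists of the settings of the profile that are at least $S-j$.

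In both cases the first part is determined by $x_1,\dots,x_j$, and the remaining part by $x_j,\dots,x_m$. The first part is thus constant on upper $(m-j)$-fibres, and the second on lower $(j-1)$-fibres.

Both kinds of fibre have at least two free coordinates. Partition each fibre into sheets by Lemma 9, and take the constant part as the core. Every profile lies in exactly two of the resulting tiles and is the sum of their cores. By Lemma 7 and (10), the total cost is at most $C|\mathcal H|\rho(m,n)\le C|\mathcal H|/\sigma$.

Now suppose $m\in\{3,4\}$. For each setting $a$ and each $1\le v\le M$, consider the profiles that use $a$ exactly $v$ times. They form a copy of $L(M-v,S-2)$, which is isomorphic to a subposet of $L(m-1,n)$. A subset of a sheet is a sheet, so Lemma 9 partitions these profiles at cost at most $Cn^{m-2}$. Take $v$ copies of $a$ as the core.

Every profile is the sum of the cores of its tiles, and it lies in at most $\min\{M,S\}\le5$ of them. There are $MS\le5(n+1)$ pairs $(a,v)$, so the total cost is at most $Cn^{m-1}$. This is at most $C|\mathcal H|/\sigma$, because $|\mathcal H|\ge n^m/24$ and $\sigma\le n$. ■
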